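# A sharp tolerance for residual error estimation in phase field based shape optimization for fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcke, Hecht, Hinze and Kahle compute optimal shapes in Navier–Stokes flow by a phase field method. They derive a residual estimator $\eta$ whose reliability constant is independent of the interfacial width $\varepsilon$. We determine how small $\eta$ must be to certify that the computed shape is nearly critical.

Consider stationary solutions of their scheme, in two or three dimensions, for which the phase field and its forcing are bounded in $L^\infty\cap W^{1,1}$ and $\eta\le\sqrt\varepsilon$. We show that the shape derivative along any fixed interior deformation is $O(\eta+\eta^{4/3}/\varepsilon)$, uniformly in the Moreau–Yosida parameter. Thus $\eta=o(\varepsilon^{3/4})$ is sufficient.

A planar example shows that this tolerance cannot be relaxed. We take the total potential power, an inverse permeability of order $\varepsilon^{-1/2}$ and a Moreau–Yosida parameter of order $\varepsilon^{-2}$. Then every smooth obstacle of the prescribed area whose flow satisfies the usual uniqueness condition is a limit of discrete local minimizers, on suitable graded meshes, with $\eta=O(\varepsilon^{3/4})$.

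## 1 Introduction

Phase field methods turn the search for an optimal fluid domain into an optimal control problem on a fixed container. Garcke, Hecht, Hinze and Kahle [13] developed such a method for the stationary Navier–Stokes equations, starting from the porous medium model of [6]. They run a Cahn–Hilliard flow until it becomes stationary. The mesh is adapted with a residual estimator $\eta$ modelled on [14], and its reliability constant does not depend on the interfacial width $\varepsilon$. That estimate concerns one time step, which under their assumptions is a convex problem. It leaves open what a small estimator says about the final shape.

Several related questions have been studied:

- Energy stable time discretizations for the fluid problem are given in [18].
- In structural optimization, an adaptive method converges along subsequences to a solution of the optimality system when $\varepsilon$ is fixed [15].
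- For prescribed mean curvature, a mesh size $h=o(\varepsilon)$ suffices for $\Gamma$-convergence [3].
- For the Allen–Cahn equation there are conditional a posteriori bounds that are polynomial in $1/\varepsilon$ and rest on spectral information [16, 1].
- The condition $h^2=o(\varepsilon^3)$ appears in a convergence theorem for double obstacle approximations of curvature flow [21].
- Pinning of interfaces by a lattice is analysed in [7, 23].

We know of no result that identifies the tolerance at which a residual estimator controls the optimality condition for the shape.

In this work we show that the tolerance is $\varepsilon^{3/4}$. Theorem 1 bounds the shape derivative of a discrete stationary solution by $C(\eta+\eta^{4/3}/\varepsilon)$. Its hypotheses are computable bounds on the discrete solution. It needs no spectral condition, no regularity of the interface and no discrete maximum principle. The gain over the power $\eta^1$ comes from Galerkin orthogonality, as in duality based error control [2], combined with regularity theory for the obstacle problem.

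Theorem 5 is the matching example. In the plane, under the scalings and the smallness condition named in the abstract, an arbitrary smooth obstacle is a limit of discrete local minimizers with $\eta=O(\varepsilon^{3/4})$. The meshes are finest in the interfacial layer and have of order $\varepsilon^{-3/4}$ elements across it. Nevertheless the limiting shape need not be critical.

The mechanism is a balance of two energies. Moving the layer a distance $r$ into the graded part of the mesh gains an amount of order $r$ and causes a discretization error of order $(r/\varepsilon)^3$. The interface therefore stops at $r\sim\varepsilon^{3/2}$, where $\eta^2\sim\varepsilon^{3/2}$.

Proposition 4 gives the cost of the tolerance. For two-phase solutions with bounded gradient energy and small forcing, reaching it takes asymptotically more elements than a uniform mesh of size $\varepsilon$ contains.

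## 2 The discrete optimization problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. A set as subscript indicates another domain of integration. We put $b(\boldsymbol u,\boldsymbol v,\boldsymbol w)=((\boldsymbol u\cdot\nabla)\boldsymbol v,\boldsymbol w)$ and assume throughout:

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded polyhedral Lipschitz domain. Its triangulations $\mathcal T$ are conforming and uniformly shape regular. The viscosity $\mu>0$, the perimeter weight $\gamma>0$ and the mean value $\beta\in(-1,1)$ are fixed, and $\alpha_\varepsilon\in C^2(\mathbb R)$.

Let $\mathcal V^1$ be the space of continuous piecewise linear functions. The Taylor–Hood sets $\boldsymbol U_h$ and $\boldsymbol V_h$ consist of the continuous piecewise quadratic fields whose divergence is orthogonal to $\mathcal V^1$, with boundary values $\boldsymbol g_h$ and $\boldsymbol 0$ respectively. For a coefficient $\alpha$, the state $\boldsymbol u_h\in\boldsymbol U_h$ solves
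$$
(\alpha\boldsymbol u_h,\boldsymbol v)+\mu(\nabla\boldsymbol u_h,\nabla\boldsymbol v)+b(\boldsymbol u_h,\boldsymbol u_h,\boldsymbol v)=(\boldsymbol f,\boldsymbol v)\qquad\forall\boldsymbol v\in\boldsymbol V_h. \tag{1}
$$
The objective is the penalized total potential power
$$
\mathcal F_h(\alpha)=\int_\Omega\frac\alpha2|\boldsymbol u_h|^2+\frac\mu2|\nabla\boldsymbol u_h|^2-\boldsymbol f\cdot\boldsymbol u_h .
$$
Let
$$
A_{\boldsymbol u}(\boldsymbol w,\boldsymbol v)=(\alpha\boldsymbol w,\boldsymbol v)+\mu(\nabla\boldsymbol w,\nabla\boldsymbol v)+b(\boldsymbol u,\boldsymbol w,\boldsymbol v)+b(\boldsymbol w,\boldsymbol u,\boldsymbol v).
$$
In view of (1), the equation for the adjoint state $\boldsymbol q_h\in\boldsymbol V_h$ is
$$
A_{\boldsymbol u_h}(\boldsymbol v,\boldsymbol q_h)=-b(\boldsymbol u_h,\boldsymbol u_h,\boldsymbol v)\qquad\forall\boldsymbol v\in\boldsymbol V_h. \tag{2}
$$
Along a branch of states on which $A_{\boldsymbol u_h}$ is nondegenerate,
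$$
\mathrm D\mathcal F_h(\alpha)\dot\alpha=(m_h,\dot\alpha),\qquad m_h:=\tfrac12|\boldsymbol u_h|^2-\boldsymbol u_h\cdot\boldsymbol q_h. \tag{3}
$$

Let $s>0$ be the Moreau–Yosida parameter. Put
$$
\sigma=\frac{s\varepsilon}{\gamma},\qquad \Phi(r)=\frac\sigma2(|r|-1)_+^2,\qquad\lambda=\Phi',\qquad\Psi(r)=\Phi(r)-\frac{r^2}2+\text{const}.
$$
We shall also use the Bregman distance
$$
B(r,r')=\Phi(r)-\Phi(r')-\lambda(r')(r-r')\ge0.
$$
The discrete problem of [13] is to minimize
$$
j_h(\varphi)=\mathcal F_h(\alpha_\varepsilon(\varphi))+\gamma\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon\Psi(\varphi)
\quad\text{over }\varphi\in\mathcal V^1\text{ with }\int_\Omega\varphi=\beta|\Omega|. \tag{4}
$$

At a fixed point of the time stepping scheme in [13], the chemical potential $w_h$ is constant. The phase field $\varphi_h$ then satisfies
$$
\operatorname{Res}(v):=\varepsilon^2(\nabla\varphi_h,\nabla v)+(R,v)=0\qquad\forall v\in\mathcal V^1, \tag{5}
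$$
where
$$
R=\Psi'(\varphi_h)+G,\qquad G=\frac\varepsilon\gamma\big(\alpha_\varepsilon'(\varphi_h)m_h-w_h\big).
$$
We call such a $\varphi_h$ a *stationary solution*. It is a fixed point for every time step size and meets the stopping criterion of [13] exactly.

For a stationary solution, the estimator $\eta_\Omega$ of [13, Section 3.1.1] is equivalent to $\eta$, where
$$
\eta^2=\gamma\varepsilon\sum_Fh_F\|[\nabla\varphi_h]_F\|_F^2+\frac{\gamma}{\varepsilon^3}\sum_Nh_N^2\min_{c\in\mathbb R}\|R-c\|_{\omega_N}^2. \tag{6}
$$
Here $[\cdot]_F$ is the normal jump across the face $F$, or the normal component if $F\subset\partial\Omega$. The set $\omega_N$ is the support of the hat function $\chi_N$ and has diameter $h_N$. The nodal terms are squared once, as in the derivation in [13].

Write $\operatorname{Res}(v)=\sum_N\operatorname{Res}(\chi_N(v-v_N))$, where $v_N$ is the $\chi_N$-weighted mean of $v$. The trace and Poincaré inequalities and (5) then give the usual bound
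$$
|\operatorname{Res}(v)|\le C\varepsilon^{3/2}\eta\inf_{v_h\in\mathcal V^1}\|\nabla(v-v_h)\|\qquad\forall v\in H^1(\Omega). \tag{7}
$$

Let $V\in C_c^\infty(\Omega)^d$ have the flow $T_t$. The *shape derivative* is the derivative at $t=0$ of the Lagrangian of (4), evaluated at $\varphi_h\circ T_t^{-1}$ with $\boldsymbol u_h,\boldsymbol q_h,w_h$ fixed:
$$
\mathcal S_h(V)=\frac\gamma\varepsilon\int_\Omega\frac{\varepsilon^2}2|\nabla\varphi_h|^2\operatorname{div}V-\varepsilon^2\nabla\varphi_h\cdot\mathrm DV\nabla\varphi_h-R\,V\cdot\nabla\varphi_h . \tag{8}
$$
The corresponding expression vanishes for solutions of the continuous optimality system. Geometric variations are the means by which the optimality conditions pass to the sharp interface limit in [12].

## 3 Error control for the shape derivative

In this section $\varphi_h$ is a stationary solution. For the main estimate we assume:

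**(A2)** $\|\varphi_h\|_{L^\infty}+\|\nabla\varphi_h\|_{L^1}+\|G\|_{L^\infty}+\|\nabla G\|_{L^1}\le M$ and $\eta\le\sqrt\varepsilon$.

Because $G$ contains a factor $\varepsilon$, this allows the force $\alpha_\varepsilon'(\varphi_h)m_h$ to be as large as $1/\varepsilon$.

**Theorem 1.** *Assume (A1) and (A2), and let $V\in C_c^\infty(\Omega)^d$. There are $\varepsilon_0,C>0$, depending only on $\Omega,\gamma,M,V$ and the shape regularity, such that*
$$
|\mathcal S_h(V)|\le C\Big(\eta+\frac{\eta^{4/3}}{\varepsilon}\Big)
$$
*for all $\varepsilon\le\varepsilon_0$ and all $s>0$. In particular, if $M$ is fixed and $\eta=o(\varepsilon^{3/4})$, then $\mathcal S_h(V)\to0$.*

### 3.1 A continuous reconstruction

In the spirit of [19], we compare $\varphi_h$ with the solution of a continuous problem. Let $\tilde\varphi\in H^1(\Omega)$ be the weak solution of the monotone Neumann problem
$$
-\varepsilon^2\Delta\tilde\varphi+\lambda(\tilde\varphi)+\tilde\varphi=\tilde r:=2\varphi_h-G. \tag{9}
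$$
Set
$$
e=\varphi_h-\tilde\varphi,\qquad \xi=\lambda(\varphi_h)-\lambda(\tilde\varphi),\qquad \|v\|_\varepsilon^2=\varepsilon^2\|\nabla v\|^2+\|v\|^2.
$$
Then $\varepsilon^2(\nabla e,\nabla v)+(e+\xi,v)=\operatorname{Res}(v)$ for all $v\in H^1(\Omega)$. Since $\xi e\ge0$, estimate (7) yields
$$
\|e\|_\varepsilon^2+(\xi,e)\le C\varepsilon\eta^2,\qquad|(\xi,v)|\le C\varepsilon^{1/2}\eta\|v\|_\varepsilon. \tag{10}
$$

The next lemma adapts two classical properties of the obstacle problem: the multiplier has bounded variation [8], and the solution grows at most quadratically away from the contact set [9]. We write $\delta_pv=v(\cdot+p)-v$.

**Lemma 2.** *Assume (A2). Let $\Omega'\Subset\Omega$, let $\varepsilon$ be small and let $|p|\le\varepsilon$. Then*
$$
\varepsilon\|\nabla\tilde\varphi\|_{\Omega'}^2+\varepsilon^2\|\mathrm D^2\tilde\varphi\|_{\Omega'}\le C, \tag{11}
$$
$$
\|\delta_p\lambda(\tilde\varphi)\|_{\Omega'}+\varepsilon\|\delta_p\nabla\tilde\varphi\|_{\Omega'}+\varepsilon^2\|\delta_p\mathrm D^2\tilde\varphi\|_{\Omega'}\le C|p|^{1/2}, \tag{12}
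$$
$$
\int_{\Omega'}\delta_p\lambda(\tilde\varphi)\,\delta_p\tilde\varphi\le C|p|\big(\sigma^{-1}+\varepsilon^{-2}|p|^2\big). \tag{13}
$$

*Proof.* The maximum principle gives $|\lambda(\tilde\varphi)+\tilde\varphi|\le\|\tilde r\|_{L^\infty}$. Hence $\tilde\varphi$, $\lambda(\tilde\varphi)$ and $\varepsilon^2\Delta\tilde\varphi$ are uniformly bounded. Interior estimates then bound $\varepsilon\|\nabla\tilde\varphi\|_{L^\infty(\Omega')}$ and $\varepsilon^2\|\mathrm D^2\tilde\varphi\|_{\Omega'}$. By (10),
$$
\|\nabla\tilde\varphi\|_{L^1}\le M+C\eta\varepsilon^{-1/2}\le C.
$$
This proves (11).

Kato's inequality for the difference of two translates of (9) reads
$$
|\delta_p\lambda(\tilde\varphi)|+|\delta_p\tilde\varphi|\le|\delta_p\tilde r|+\varepsilon^2\Delta|\delta_p\tilde\varphi|.
$$
The functions $\delta_p\tilde r$ and $\delta_p\tilde\varphi$ are $O(|p|)$ in $L^1_{\rm loc}$. Testing with a cutoff function shows the same for $\delta_p\lambda(\tilde\varphi)$. All three functions are uniformly bounded, so they are $O(|p|^{1/2})$ in $L^2_{\rm loc}$. By (9), so is $\varepsilon^2\Delta\delta_p\tilde\varphi$. The interior $H^2$ estimate and interpolation give (12).

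Suppose that $\delta_p\lambda(\tilde\varphi)(x)\neq0$. Then $\pm\tilde\varphi(x')>1$ for some $x'\in\{x,x+p\}$ and one choice of sign. The function $1+C/\sigma\mp\tilde\varphi$ is nonnegative, is at most $C/\sigma$ at $x'$, and has Laplacian $O(\varepsilon^{-2})$. The inhomogeneous Harnack inequality gives
$$
|\delta_p\tilde\varphi(x)|\le C(\sigma^{-1}+\varepsilon^{-2}|p|^2).
$$
Together with the $L^1$ bound for $\delta_p\lambda(\tilde\varphi)$, this proves (13). ∎

We next show that a mesh which approximates $\tilde\varphi$ well also approximates its derivatives. From now on we write
$$
\partial=V\cdot\nabla,\qquad\varrho=\varepsilon\eta^{2/3}.
$$

**Lemma 3.** *Assume (A2) and $\eta>0$. For small $\varepsilon$, the function $z=\partial\tilde\varphi$ satisfies*
$$
\inf_{v_h\in\mathcal V^1}\|\nabla(z-v_h)\|\le C\big(\varepsilon^{-3/2}\eta^{1/3}+\varepsilon^{-1/2}\big).
$$

*Proof.* By Veeser's theorem [22], the square of the left hand side is at most
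$$
C\sum_{T\in\mathcal T}\min_{c\in\mathbb R^d}\|\nabla z-c\|_T^2.
$$
Extend $z$ by zero. By (11) and (12), $\|\delta_p\nabla z\|\le C\varepsilon^{-2}\varrho^{1/2}$ for $|p|\le\varrho$. The mollification $Y$ of $\nabla z$ at scale $\varrho$ therefore satisfies
$$
\|\nabla z-Y\|+\varrho\|\nabla Y\|\le C\varepsilon^{-2}\varrho^{1/2}.
$$

Subdivide each $T$ with $h_T>\varrho$ into shape regular simplices with diameters between $c\varrho$ and $\varrho$. Keep the other elements. For a simplex $T'$ of the resulting partition, let $c_{T'}$ be the mean of $\nabla z$ over $T'$. Poincaré's inequality for $Y$ gives
$$
\sum_{T'}\|\nabla z-c_{T'}\|_{T'}^2\le C\varepsilon^{-4}\varrho. \tag{14}
$$
This handles the elements with $h_T\le\varrho$.

Now let $T'$ be part of a subdivided element, and let $\bar z$ be the mean of $z$ over $T'$. Comparing $z$ with the affine function of mean $\bar z$ and gradient $c_{T'}$, we find
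$$
\varrho\|c_{T'}\|_{T'}\le C\|z-\bar z\|_{T'}+C\varrho\|\nabla z-c_{T'}\|_{T'}.
$$
We have $z=V\cdot\nabla\varphi_h-V\cdot\nabla e$, and $\nabla\varphi_h$ is constant on $T'$. Hence
$$
\|z-\bar z\|_{T'}\le C\|\nabla e\|_{T'}+C\varrho\|\nabla\varphi_h\|_{T'\cap\operatorname{supp}V}.
$$
By these two inequalities and (14), the norm of $\nabla z$ over all subdivided elements is at most
$$
C\big(\varepsilon^{-2}\varrho^{1/2}+\varrho^{-1}\|\nabla e\|+\|\nabla\varphi_h\|_{\operatorname{supp}V}\big).
$$
The claim follows from (10), (11) and the definition of $\varrho$. ∎

### 3.2 Proof of Theorem 1

By linearity we may assume $V=\chi\,\boldsymbol n$, with $0\le\chi\in C_c^\infty(\Omega)$ and a constant unit vector $\boldsymbol n$.

*Step 1: an error identity.* Let
$$
Q(v,v')=\varepsilon^2\int_\Omega\nabla v\cdot\big(\mathrm DV+\mathrm DV^T-(\operatorname{div}V)I\big)\nabla v'.
$$
Then $-\frac\varepsilon\gamma\mathcal S_h(V)=\frac12Q(\varphi_h,\varphi_h)+(R,\partial\varphi_h)$. Integration by parts and density give, for $v\in H^1(\Omega)$,
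$$
\varepsilon^2(\nabla v,\nabla\partial\tilde\varphi)-\varepsilon^2(\Delta\tilde\varphi,\partial v)=Q(v,\tilde\varphi),\qquad-\varepsilon^2(\Delta\tilde\varphi,\partial\tilde\varphi)=\tfrac12Q(\tilde\varphi,\tilde\varphi).
$$
Equation (9) can be written as $-\varepsilon^2\Delta\tilde\varphi+R=\xi+e$. We multiply it by $\partial e$, integrate, and add $\operatorname{Res}(\partial\tilde\varphi)$ to both sides. The result is
$$
-\frac\varepsilon\gamma\mathcal S_h(V)=\operatorname{Res}(\partial\tilde\varphi)+(\xi,\partial e)+\tfrac12Q(e,e)-\tfrac12(e^2,\operatorname{div}V). \tag{15}
$$
If $\eta=0$, the right hand side vanishes. Otherwise its last two terms are $O(\varepsilon\eta^2)$ by (10). The first term is $O(\eta^{4/3}+\varepsilon\eta)$ by (7) and Lemma 3. It remains to show $|(\xi,\partial e)|\le C\eta^{4/3}$.

*Step 2: the case $\sigma\le\eta^{-4/3}$.* The function $\lambda$ is monotone and $\sigma$-Lipschitz, so $\|\xi\|^2\le\sigma(\xi,e)$. By (10),
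$$
|(\xi,\partial e)|\le C\sqrt\sigma\,\eta^2\le C\eta^{4/3}.
$$

*Step 3: the case $\sigma>\eta^{-4/3}$.* We have $0\le B(\varphi_h,\tilde\varphi)\le\xi e$ and
$$
\partial B(\varphi_h,\tilde\varphi)=\xi\,\partial\varphi_h-e\,\partial\lambda(\tilde\varphi).
$$
Consequently
$$
(\xi,\partial e)=(e,\partial\lambda(\tilde\varphi))-(\xi,\partial\tilde\varphi)+O(\varepsilon\eta^2). \tag{16}
$$

Let $p=\pm\varrho\boldsymbol n$. Monotonicity of $\lambda$, applied to the values $\varphi_h(x)$ and $\tilde\varphi(x+p)$, gives
$$
\xi\,\delta_p\tilde\varphi+e\,\delta_p\lambda(\tilde\varphi)\le\xi e+\delta_p\lambda(\tilde\varphi)\,\delta_p\tilde\varphi.
$$
The two terms on the left have a nonnegative product, and the right hand side is nonnegative. So each of them is separately bounded above by the right hand side. Since $\sigma^{-1}<\varrho^2/\varepsilon^2$, estimates (10) and (13) yield
$$
(\chi\xi,\delta_p\tilde\varphi)\le C\varepsilon\eta^2,\qquad(\chi e,\delta_p\lambda(\tilde\varphi))\le C\varepsilon\eta^2. \tag{17}
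$$

To replace differences by derivatives, we use
$$
\delta_pv-p\cdot\nabla v=\int_0^1p\cdot\nabla\delta_{\tau p}v\,\mathrm d\tau.
$$
By (10) and (12),
$$
\big|\big(\xi,\chi(\delta_p\tilde\varphi-p\cdot\nabla\tilde\varphi)\big)\big|\le C\varepsilon^{1/2}\eta\cdot\varepsilon^{-1}\varrho^{3/2}=C\varepsilon\eta^2.
$$
After an integration by parts, the same estimates give
$$
\big|\big(\chi e,\delta_p\lambda(\tilde\varphi)-p\cdot\nabla\lambda(\tilde\varphi)\big)\big|\le C\|\nabla(\chi e)\|\,\varrho^{3/2}\le C\varepsilon\eta^2.
$$
Since (17) holds for both signs of $p$, we conclude that
$$
|(\xi,\partial\tilde\varphi)|+|(e,\partial\lambda(\tilde\varphi))|\le C\varepsilon\eta^2/\varrho=C\eta^{4/3}.
$$
Inserting this into (16) completes the proof. ∎

*Remark 1.* The proof uses nothing about $G$ beyond (A2). The theorem therefore holds for any objective functional and any Reynolds number for which (A2) is satisfied.

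Replacing $m_h$ in (8) by its counterpart $m$ for the exact flow changes $\mathcal S_h(V)$ by at most $C\varepsilon^{-1/2}\|\alpha_\varepsilon'(\varphi_h)(m_h-m)\|$. This has the form of the term $\eta_{h.o.t.}$ in [13], with no further loss in $\varepsilon$.

### 3.3 The number of elements

**Proposition 4.** *Assume (A1). Let $\varphi_h$ be a stationary solution with $\varepsilon\|\nabla\varphi_h\|^2\le M$ and $\|G\|_{L^\infty}\le\frac18$. Suppose that $\{\varphi_h\ge\frac34\}$ and $\{\varphi_h\le\frac14\}$ both have measure at least $1/M$. Then*
$$
\eta^d\,\#\mathcal T\ge c\,\varepsilon^{1-d},
$$
*where $c>0$ depends only on $\Omega,\gamma,M$ and the shape regularity.*

*Proof.* Let $A=\{\frac14<\varphi_h<\frac34\}$. Poincaré's inequality for the truncation of $\varphi_h$ gives
$$
c\le\int_A|\nabla\varphi_h|\le(M|A|/\varepsilon)^{1/2}.
$$
Thus $|A|\ge c\varepsilon$.

Testing (5) with $\chi_N$ bounds the weighted mean of $R$ over $\omega_N$ by the adjacent jumps. With (6) this gives $\sum_Nh_N^2\|R\|_{\omega_N}^2\le C\varepsilon^3\eta^2$. On $A$ we have $|R|\ge\frac18$, so the local mesh size $h$ satisfies $\int_Ah^2\le C\varepsilon^3\eta^2$. Also $\int_\Omega h^{-d}\le\#\mathcal T$. The claim follows from Hölder's inequality
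$$
|A|\le\Big(\int_Ah^2\Big)^{d/(d+2)}\Big(\int_Ah^{-d}\Big)^{2/(d+2)}.\qquad∎
$$

Under these hypotheses, $\eta=o(\varepsilon^{3/4})$ requires $\#\mathcal T\gg\varepsilon^{-5/2}$ for $d=2$ and $\#\mathcal T\gg\varepsilon^{-17/4}$ for $d=3$.

## 4 A planar example

We now show that the tolerance in Theorem 1 is optimal. The data are as follows.

**(A3)** $d=2$ and $\boldsymbol f\in C^\infty(\overline\Omega)^2$. The boundary datum $\boldsymbol g=\boldsymbol g_h$ has zero total flux, is continuous, and is piecewise quadratic with respect to a fixed triangulation $\mathcal T^0$.

**(A4)** $s=s_0\varepsilon^{-2}$ with $s_0>0$, and $\alpha_\varepsilon=\varepsilon^{-1/2}a$. Here $a\in C^2(\mathbb R)$ has bounded first and second derivatives, and $a(1)=0<a(-1)$.

The interpolation function used for the computations in [13] has this form, once it is suitably continued outside $[-1,1]$. The values $\varepsilon=0.005$ and $s=10^6$ used there correspond to $s_0=25$.

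**(A5)** The obstacle $S\Subset\Omega$ is open and has smooth boundary $\Gamma$. The fluid region $E=\Omega\setminus\overline S$ satisfies $|E|-|S|=\beta|\Omega|$. The Navier–Stokes equations in $E$, with data $\boldsymbol f,\boldsymbol g$ and no slip on $\Gamma$, have a weak solution $\boldsymbol u_0$ with $\|\nabla\boldsymbol u_0\|_E<\mu/K_\Omega$.

Here $K_\Omega$ is a constant such that $|b(\boldsymbol v,\boldsymbol u,\boldsymbol v)|\le K_\Omega\|\nabla\boldsymbol u\|\|\nabla\boldsymbol v\|^2$ for all $\boldsymbol u\in\boldsymbol H^1(\Omega)$ and $\boldsymbol v\in\boldsymbol H_0^1(\Omega)$. The inequality in (A5) is the uniqueness condition of [13]. No optimality of $S$ is assumed.

Let $\boldsymbol q_0$ be the adjoint state in $E$. It solves the continuous version of (2) with $\alpha=0$ and vanishes on $\partial E$. We extend $\boldsymbol u_0$ and $\boldsymbol q_0$ by zero.

Let $d_\Gamma$ be the signed distance to $\Gamma$, positive in $E$. On $\Gamma$, put $\nu=\nabla d_\Gamma$ and $\kappa=\Delta d_\Gamma$. With normal derivatives taken from $E$, define
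$$
m_0=\tfrac12|\boldsymbol u_0|^2-\boldsymbol u_0\cdot\boldsymbol q_0,\qquad
\mathfrak m=\tfrac12|\partial_\nu\boldsymbol u_0|^2-\partial_\nu\boldsymbol u_0\cdot\partial_\nu\boldsymbol q_0,\qquad
\mathcal H=\frac{\pi\gamma}2\kappa+\mu\,\mathfrak m .
$$
The function $\mathcal H$ is the Hadamard shape gradient of the sharp interface problem. It is constant for a critical shape.

### 4.1 The profile and the mesh

By (A4), $\sigma$ is a fixed multiple of $1/\varepsilon$. Put $\varphi_*=\sigma/(\sigma-1)$, and choose the constant in $\Psi$ so that
$$
\Psi(r)=\tfrac12(\varphi_*-r^2)\quad\text{for }|r|\le1,\qquad\Psi(r)=\tfrac{\sigma-1}2(|r|-\varphi_*)^2\quad\text{for }|r|\ge1.
$$
Let $y_*=\arcsin\varphi_*^{-1/2}$. The optimal profile is the odd $C^2$ function given by
$$
\theta(y)=\sqrt{\varphi_*}\sin y\quad\text{for }0\le y\le y_*,\qquad\theta(y)=\varphi_*-\frac{\mathrm e^{-\sqrt{\sigma-1}\,(y-y_*)}}{\sigma-1}\quad\text{for }y\ge y_*.
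$$
It satisfies $\theta''=\Psi'(\theta)$ and $\theta'^2=2\Psi(\theta)$.

We use the stretched coordinate $y=(d_\Gamma-c_\varepsilon)/\varepsilon$. The number $c_\varepsilon$ is determined by $\int_\Omega\theta(y)=\beta|\Omega|$, and (A5) gives $c_\varepsilon=O(\varepsilon)$. For $K\ge1$ define the 1-Lipschitz function
$$
\mathfrak h=\min\big\{K\varepsilon^{3/2},\ \varepsilon^{7/4}+\varepsilon(|y|-y_*)_+\big\}.
$$

Starting from $\mathcal T^0$ with a compatible labelling, apply newest vertex bisection to every triangle with $h_T>\min_T\mathfrak h$, until there is none. A triangle $T'$ created while refining a marked triangle $T$ satisfies $h_T+\operatorname{dist}(T,T')\le Ch_{T'}$, see [4]. The resulting mesh $\mathcal T_\varepsilon$ is therefore shape regular and satisfies
$$
c\,\mathfrak h\le h_T\le\mathfrak h\quad\text{on every }T\in\mathcal T_\varepsilon, \tag{18}
$$
with constants depending only on $\mathcal T^0$. Like the initial mesh of the rugby ball computation in [13], it is finest where the initial phase field lies in $[-1,1]$.

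**Theorem 5.** *Assume (A1) and (A3)–(A5), and fix a sufficiently large $K$. For all small $\varepsilon$, problem (4) on $\mathcal T_\varepsilon$, with the state taken on the branch near $\boldsymbol u_0$, has a local minimizer $\varphi_h$ with the following properties.*

1. *$\|\varphi_h-(1_E-1_S)\|_{L^1(\Omega)}\le C\varepsilon$.*
2. *$\varphi_h$ is a stationary solution with $\eta\le C\varepsilon^{3/4}$, and (A2) holds with $M$ independent of $\varepsilon$.*
3. *For every divergence free $V\in C_c^\infty(\Omega)^2$,*
$$
\lim_{\varepsilon\to0}\mathcal S_h(V)=\int_\Gamma\mathcal H\,V\cdot\nu .
$$

**Corollary 6.** *In the setting of Theorem 5, suppose that $\mathcal H$ is not constant on some component of $\Gamma$. Then*
$$
c\,\varepsilon^{3/4}\le\eta\le C\varepsilon^{3/4},
$$
*and $\mathcal S_h(V)\not\to0$ for some $V$. Thus $o(\varepsilon^{3/4})$ in Theorem 1 cannot be replaced by $O(\varepsilon^{3/4})$. With the rest of the estimate unchanged, the power $4/3$ cannot be increased, and the factor $1/\varepsilon$ cannot be replaced by $o(1/\varepsilon)$.*

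*Proof.* Every smooth function with mean zero on that component is the normal trace of a field $V=\nabla^\perp\psi$ supported near it. So $V$ can be chosen such that the limit in part 3 is not zero. Theorem 1 then gives the lower bound for $\eta$, and the other assertions follow. ∎

The hypothesis holds, for instance, for a noncircular ellipse when $\boldsymbol f$ and $\boldsymbol g$ are scaled by a small factor.

In Sections 4.2–4.4 all constants are **independent of $K$ and $\varepsilon$**. All statements hold for $\varepsilon$ below a threshold that may depend on $K$.

We split $\Omega$ into the tube $\Sigma=\{|y|<3\}$ and the bulk $\Omega^b=\Omega^+\cup\Omega^-$, where $\Omega^\pm=\{\pm y>3\}$. In $\Sigma$ we use the coordinates $(x,y)\in\Gamma\times(-3,3)$ of the point $x+(c_\varepsilon+\varepsilon y)\nu(x)$. The area element is $\varepsilon J\,\mathrm dy\,\mathrm dx$ with $J=1+\kappa(c_\varepsilon+\varepsilon y)$.

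### 4.2 The flow near the obstacle

Let $\ell=(\mu/\alpha_\varepsilon(-1))^{1/2}$, which is a fixed multiple of $\varepsilon^{1/4}$. Put
$$
\|\boldsymbol v\|_*^2=\|\nabla\boldsymbol v\|^2+\ell^{-2}\|\boldsymbol v\|_S^2.
$$
We use two standard results.

- The Taylor–Hood pair is uniformly inf-sup stable on shape regular planar meshes with at least three triangles [5, Section 8.8].
- On a Lipschitz polygon, the Stokes problem with force in $H^{-3/5}\supset L^{5/4}$ and compatible boundary data in $H^{9/10}$ has its velocity in $H^{7/5}$ and its pressure in $H^{2/5}$, with the corresponding estimate [11].

The second result and local regularity show that $\boldsymbol u_0,\boldsymbol q_0$ and their pressures have this regularity in $E$ and are smooth up to $\Gamma$. We extend the pressures smoothly into $S$. Multiplication by $1_S$ is bounded on $H^{2/5}$, and $H^{7/5}$ is an algebra. Hence $\boldsymbol u_0$, $\boldsymbol q_0$ and $m_0$ belong to $H^{7/5}(\Omega)$.

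**Lemma 7.** *Fix $C_0$ and suppose that*
$$
\|\alpha-\mu\ell^{-2}1_S\|_{L^{4/3}}\le C_0\ell. \tag{19}
$$
*Then (1) has exactly one solution in a fixed $\boldsymbol H^1$ ball around $\boldsymbol u_0$. It depends smoothly on $\alpha$, equation (2) is uniquely solvable, and*
$$
\|m_h-m_0\|\le C\ell,\qquad\|m_h\|_{L^\infty}+\|\nabla m_h\|\le C\ell^{-1}, \tag{20}
$$
$$
\|m_h\|_{L^\infty(\Sigma)}\le C\ell^2,\qquad\sup_{|y|\le3}\|\ell^{-2}m_h(\cdot,y)-\mathfrak m\|_\Gamma\le C\ell^{1/2}. \tag{21}
$$

*Proof. Step 1: the boundary layer.* We use the leading layer of the Brinkman penalization, compare [10]. On $\Gamma$ we have $\partial_\nu\boldsymbol u_0=\tau\nabla^\perp d_\Gamma$ for a smooth function $\tau$. Extend $\tau$ smoothly, with support in a tubular neighbourhood of $\Gamma$. Set
$$
\boldsymbol z=\nabla^\perp\big(\ell^2\tau\,k(d_\Gamma/\ell)\big),\qquad\hat{\boldsymbol u}=\boldsymbol u_0+\boldsymbol z,
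$$
where $k(r)=\mathrm e^r$ for $r\le0$ and $k(r)=1+r$ for $r\ge0$.

The field $\boldsymbol z$ is Lipschitz, divergence free and compactly supported. It is $O(\ell)$ in $C^2(\overline E)$. In $S$ it equals
$$
\ell\,\mathrm e^{d_\Gamma/\ell}(\tau\nabla^\perp d_\Gamma+\ell\nabla^\perp\tau).
$$
Thus $\ell^{-2}\boldsymbol z-\Delta\boldsymbol z=O(1)$ in $S$, and the normal derivative of $\boldsymbol z$ from $S$ is $\partial_\nu\boldsymbol u_0+O(\ell)$. Moreover $\|\boldsymbol z\|_{H^j(S)}\le C\ell^{3/2-j}$ for $j=0,1,2$. By interpolation, $\hat{\boldsymbol u}$ is bounded in $H^{7/5}(\Omega)$. It converges to $\boldsymbol u_0$ in $\boldsymbol H^1$.

Let $p_0$ be the pressure of $\boldsymbol u_0$. For $\boldsymbol v\in\boldsymbol H_0^1(\Omega)$, Green's formula gives
$$
\mu\ell^{-2}(\boldsymbol z,\boldsymbol v)_S+\mu(\nabla\boldsymbol z,\nabla\boldsymbol v)=\mu(\partial_\nu\boldsymbol u_0,\boldsymbol v)_\Gamma+O(\ell)\|\boldsymbol v\|_*,
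$$
$$
\mu(\nabla\boldsymbol u_0,\nabla\boldsymbol v)+b(\boldsymbol u_0,\boldsymbol u_0,\boldsymbol v)-(p_0,\operatorname{div}\boldsymbol v)-(\boldsymbol f,\boldsymbol v)=-\mu(\partial_\nu\boldsymbol u_0,\boldsymbol v)_\Gamma+(\nabla p_0-\boldsymbol f,\boldsymbol v)_S.
$$
The integrals over $\Gamma$ cancel in the sum, and the last term is $O(\ell)\|\boldsymbol v\|_*$. Three further errors occur.

- Replacing $\boldsymbol u_0$ by $\hat{\boldsymbol u}$ in the trilinear term costs $O(\ell)\|\nabla\boldsymbol v\|$, because $|\boldsymbol z|+|\boldsymbol u_0||\nabla\boldsymbol z|\le C\ell$.
- By (19) and $H^1\subset L^8$, the coefficient $\alpha-\mu\ell^{-2}1_S$ defines a bilinear form of norm $O(\ell)$ on $\boldsymbol H^1$.
- The maximal mesh size satisfies $h_{\max}^{2/5}\le K^{2/5}\varepsilon^{3/5}\le\ell^2$. Hence $(p_0,\operatorname{div}\boldsymbol v)=O(\ell^2)\|\nabla\boldsymbol v\|$ for $\boldsymbol v\in\boldsymbol V_h$.

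By inf-sup stability there is $\hat{\boldsymbol u}_h\in\boldsymbol U_h$ with $\|\hat{\boldsymbol u}-\hat{\boldsymbol u}_h\|_{H^1}\le C\ell^2$. Altogether, $\hat{\boldsymbol u}_h$ satisfies (1) up to $O(\ell)\|\boldsymbol v\|_*$.

*Step 2: energy estimates.* By (A5) and (19), $A_{\boldsymbol u}(\boldsymbol v,\boldsymbol v)\ge c\|\boldsymbol v\|_*^2$ on $\boldsymbol H^1_0(\Omega)$ for all $\boldsymbol u$ in a fixed ball around $\boldsymbol u_0$. The difference $\boldsymbol w=\boldsymbol u_h-\hat{\boldsymbol u}_h$ must make $A_{\hat{\boldsymbol u}_h}(\boldsymbol w,\cdot)+b(\boldsymbol w,\boldsymbol w,\cdot)$ cancel the residual from Step 1. The contraction principle gives a solution with $\|\boldsymbol w\|_*\le C\ell$.

The difference of two solutions in the ball solves the homogeneous equation linearized at their mean, so it vanishes. Coercivity also gives smooth dependence on $\alpha$ and unique solvability of (2).

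Construct $\hat{\boldsymbol q}$ from $\boldsymbol q_0$ as in Step 1. Replacing $(\boldsymbol u_0,\boldsymbol q_0)$ by $(\boldsymbol u_h,\hat{\boldsymbol q})$ in the trilinear terms of (2) costs $O(\ell)\|\nabla\boldsymbol v\|$. Indeed, $\boldsymbol u_h-\hat{\boldsymbol u}=O(\ell)$ in $\boldsymbol H^1$, both layer terms are uniformly $O(\ell)$, and $\nabla\boldsymbol z=O(\ell)$ in $E$. The other terms are treated as before. We obtain
$$
\|\boldsymbol u_h-\hat{\boldsymbol u}\|_*+\|\boldsymbol q_h-\hat{\boldsymbol q}\|_*\le C\ell. \tag{22}
$$
Since $H^1\subset L^4$, this proves the first bound in (20).

*Step 3: pointwise estimates.* The field $\boldsymbol u_h$ is the Taylor–Hood approximation of the Stokes flow $\tilde{\boldsymbol u}$ with boundary data $\boldsymbol g$ and force
$$
\tilde{\boldsymbol f}=\boldsymbol f-\alpha\boldsymbol u_h-(\boldsymbol u_h\cdot\nabla)\boldsymbol u_h.
$$
By (22), $\|\boldsymbol u_h\|_S\le C\ell^{3/2}$. By (19) and $H^1\subset L^{20}$, the function $(\alpha-\mu\ell^{-2}1_S)\boldsymbol u_h$ is $O(\ell)$ in $L^{5/4}$. Hence $\|\tilde{\boldsymbol f}\|_{L^{5/4}}\le C\ell^{-1/2}$, and
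$$
\|\tilde{\boldsymbol u}\|_{H^{7/5}}\le C\ell^{-1/2},\qquad\|\tilde{\boldsymbol u}-\boldsymbol u_h\|_{H^1}\le C\ell^{3/2}.
$$
The nodal interpolation error of $\tilde{\boldsymbol u}$ is $O(\ell^{3/2})$ in both $H^1$ and $L^\infty$. The discrete Sobolev inequality $\|\boldsymbol v_h\|_{L^\infty}\le C|\log h_{\min}|^{1/2}\|\boldsymbol v_h\|_{H^1}$ therefore gives $\|\tilde{\boldsymbol u}-\boldsymbol u_h\|_{L^\infty}\le\ell$. In particular $\|\boldsymbol u_h\|_{L^\infty}\le C\ell^{-1/2}$.

Let $U$ be a disc of radius $2\ell$ centred on $\Gamma$. From (22),
$$
\|\nabla\boldsymbol u_h\|_U\le C\ell,\qquad\|\boldsymbol u_h\|_{U\cap S}\le C\ell^2.
$$
Hölder's inequality then gives $\|\tilde{\boldsymbol f}\|_{L^{5/4}(U)}\le C\ell^{3/5}$. By the rescaled interior $W^{2,5/4}$ estimate for the Stokes system, the oscillation of $\tilde{\boldsymbol u}$ on the concentric disc of radius $\ell$ is at most
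$$
C\big(\|\nabla\tilde{\boldsymbol u}\|_U+\ell^{2/5}\|\tilde{\boldsymbol f}\|_{L^{5/4}(U)}\big)\le C\ell.
$$
The mean of $|\boldsymbol u_h|$ over the solid part of that disc is $O(\ell)$. Hence $|\boldsymbol u_h|\le C\ell$ in $\Sigma$.

The same argument applies to $\boldsymbol q_h$, with the force
$$
-\alpha\boldsymbol q_h+(\boldsymbol u_h\cdot\nabla)\boldsymbol q_h+\boldsymbol q_h\operatorname{div}\boldsymbol u_h-(\nabla\boldsymbol u_h)^T\boldsymbol q_h-(\boldsymbol u_h\cdot\nabla)\boldsymbol u_h.
$$
This proves (20) and the first bound in (21).

Finally, let $\boldsymbol w$ be either difference in (22). The trace inequality gives
$$
\|\boldsymbol w(\cdot,y)\|_\Gamma^2\le C\|\boldsymbol w\|_S\|\boldsymbol w\|_{H^1}+C\varepsilon\|\nabla\boldsymbol w\|^2\le C\ell^3.
$$
In $\Sigma$ we have $\hat{\boldsymbol u}=\ell\,\partial_\nu\boldsymbol u_0(x)+O(\ell^2)$, and likewise for $\hat{\boldsymbol q}$. The second bound in (21) follows. ∎

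### 4.3 Expansion of the objective functional

The flow shifts the bulk values of the phase field slightly. To account for this, let
$$
P=-\frac{\varepsilon\,\alpha_\varepsilon'(1)}{\gamma(\sigma-1)}\,m_0,\qquad
\bar\varphi=\theta(y)\ \text{ in }\Sigma,\qquad\bar\varphi=\pm\varphi_*+P\ \text{ in }\Omega^\pm.
$$
Then $\|P\|_{H^{7/5}}\le C\varepsilon^{3/2}$, and $|m_0|\le C\varepsilon^2$ on $\{y\le4\}$. Moreover,
$$
\frac\gamma\varepsilon\Psi'(\bar\varphi)+\alpha_\varepsilon'(1)m_0=0\quad\text{in }\Omega^b. \tag{23}
$$

Following the strategy of Kohn and Sternberg [17], we minimize over a closed neighbourhood and show that the minimizer is an interior point. Put $n_\varphi(x)=\|\varphi(x,\cdot)-\theta\|_{(-3,3)}$ and
$$
\mathcal K=\Big\{\varphi\in\mathcal V^1:\ \int_\Omega\varphi=\beta|\Omega|,\quad\max_\Gamma n_\varphi\le r_0,\quad\|\varphi-\bar\varphi\|_{\Omega^b}\le r_0\varepsilon\Big\}.
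$$
The number $r_0\in(0,1)$ is fixed in Lemma 8.

Both $\bar\varphi$ and every $\varphi\in\mathcal K$ differ from $1_E-1_S$ by $O(\varepsilon)$ in $L^1$ and by $O(\varepsilon^{3/4})$ in $L^{4/3}$. Hence (19) holds, with a fixed $C_0$, along the whole segment from $\alpha_\varepsilon(\bar\varphi)$ to $\alpha_\varepsilon(\varphi)$.

For $\varphi\in\mathcal K$ and a measurable shift $t:\Gamma\to[-\frac14,\frac14]$, write $\theta_t=\theta(y-t(x))$ and
$$
\zeta=\varphi-\theta_t\ \text{ in }\Sigma,\qquad\zeta=\varphi-\bar\varphi\ \text{ in }\Omega^b,\qquad B=B(\varphi,\varphi-\zeta).
$$
We measure the deviation from the shifted profile by
$$
D(x)=\int_{-3}^3|\partial_y\zeta|^2+\zeta^2+B\,\mathrm dy,
$$
$$
\mathcal D=\int_\Gamma D+\varepsilon^2\int_\Gamma\int_{-3}^3|\partial_x\varphi|^2+\int_{\Omega^b}\Big(\varepsilon|\nabla\varphi|^2+\frac B\varepsilon\Big).
$$
Let $t_\varphi$ be the shift for which $\int_{-1}^1\zeta\,\mathrm dy=0$. It is given by
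$$
2\sqrt{\varphi_*}\,\sin(1)\sin t_\varphi(x)=-\int_{-1}^1\varphi(x,y)\,\mathrm dy. \tag{24}
$$
For small $r_0$ it is well defined, and with this shift $|t_\varphi|+\|\zeta(x,\cdot)\|_{(-3,3)}\le Cr_0$.

**Lemma 8.** *There are $r_0>0$, independent of $K$ and $\varepsilon$, and numbers $j_*=j_*(\varepsilon,K)$ with the following properties. For all $\varphi\in\mathcal K$ and all shifts $t$,*
$$
j_h(\varphi)-j_*\le C\big(\mathcal D+\varepsilon\|t\|_{L^1(\Gamma)}+\varepsilon^{3/2}\big). \tag{25}
$$
*For $t=t_\varphi$,*
$$
j_h(\varphi)-j_*\ge c\,\mathcal D-C\varepsilon\|t\|_{L^1(\Gamma)}-C\varepsilon^{3/2},\qquad\|\zeta\|_{\Omega^b}^2\le C\varepsilon\mathcal D+C\varepsilon^4. \tag{26}
$$

*Proof.* In $\Omega^b$ and for $2\le|y|\le3$ we have $|\varphi-\zeta|\ge1+\frac1{2\sigma}$. By the form of $\Phi$ and convexity, in these regions
$$
B\ge\min\Big\{\frac\sigma2\zeta^2,\frac14|\zeta|\Big\},\qquad\text{and hence}\qquad L\zeta^2\le B+16L^3\zeta^4\quad\text{for }1\le L\le\frac\sigma2. \tag{27}
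$$

*Step 1: the Ginzburg–Landau energy in the tube.* In $\Sigma$,
$$
\tfrac12|\partial_y\varphi|^2+\Psi(\varphi)=\theta_t'^2+\partial_y(\theta_t'\zeta)+\tfrac12\big(|\partial_y\zeta|^2-\zeta^2\big)+B. \tag{28}
$$
We integrate against $J\,\mathrm dy$ and use that $\theta_t'$ is exponentially small for $|y|\ge2$. Put
$$
c_\sigma=\int_{\mathbb R}\theta'^2,\qquad W(x)=\int_{-3}^3\tfrac12(|\partial_y\zeta|^2-\zeta^2)+B\,\mathrm dy.
$$
The integral equals
$$
c_\sigma(1+\kappa c_\varepsilon)+W+O\big(\varepsilon|t|+\varepsilon\sqrt D+\varepsilon D+\varepsilon^2\big).
$$

*Step 2: the flow energy.* Let $\bar m$ be the average of $m_h$ along the segment from $\alpha_\varepsilon(\bar\varphi)$ to $\alpha_\varepsilon(\varphi)$. By (3),
$$
\mathcal F_h(\alpha_\varepsilon(\varphi))-\mathcal F_h(\alpha_\varepsilon(\bar\varphi))=\int_\Omega\big(\alpha_\varepsilon(\varphi)-\alpha_\varepsilon(\bar\varphi)\big)\bar m.
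$$
By (21), the integral over $\Sigma$ is at most $C\varepsilon\int_\Gamma(|t|+\sqrt D)$ in absolute value.

In $\Omega^b$ the integrand differs from $\alpha_\varepsilon'(1)m_0\zeta$ by at most
$$
\omega|\zeta|+C\varepsilon^{-1/2}\zeta^2,\qquad\omega:=C\varepsilon^{-1/2}(|\bar m-m_0|+\varepsilon).
$$
On $\Omega^+$ this is Taylor's formula, and on $\Omega^-$ it follows from $|m_0|\le C\varepsilon^2$. The term $C\varepsilon^{-1/2}\zeta^2$ has integral $O(\varepsilon^{3/2})$ by the definition of $\mathcal K$.

By (20), $\|\omega\|_{L^\infty}\le C\varepsilon^{-3/4}$ and $\|\omega\|^2\le C\varepsilon^{-1/2}$. For any fixed $\iota>0$, estimate (27) therefore gives
$$
\omega|\zeta|\le\iota B/\varepsilon+C_\iota\varepsilon^2\omega^2,
$$
and the last term has integral $O(\varepsilon^{3/2})$.

By (23), the terms linear in $\zeta$ cancel in $\Omega^b$. We collect the terms independent of $\varphi$ and $t$ in $j_*$ and obtain
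$$
\frac{j_h(\varphi)-j_*}\gamma=\int_\Gamma W+\frac{\varepsilon^2}2\int_\Gamma\int_{-3}^3\frac{|\partial_x\varphi|^2}J+\int_{\Omega^b}\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac{B-\zeta^2/2}\varepsilon\Big)+\mathrm{Rem}. \tag{29}
$$
For every fixed $\iota>0$ the remainder satisfies
$$
|\mathrm{Rem}|\le\iota\mathcal D+C_\iota(\varepsilon\|t\|_{L^1}+\varepsilon^{3/2}).
$$
This proves (25).

*Step 3: coercivity.* There are $L\ge1$ and $c>0$ such that
$$
\int_{-3}^3(v'^2-v^2)+L\int_{2<|y|<3}v^2\ge c\|v\|_{H^1(-3,3)}^2\quad\text{whenever }\int_{-1}^1v=0.
$$
Otherwise compactness would give $v\neq0$ with $\int v'^2\le\int v^2$, vanishing for $|y|\ge2$ and at some point of $(-1,1)$. This contradicts Wirtinger's inequality on intervals of length at most $3<\pi$.

For $t=t_\varphi$, this inequality and (27) give
$$
2W\ge(c-Cr_0^2)\|\zeta(x,\cdot)\|_{H^1(-3,3)}^2+\int_{-3}^3B.
$$
Hence $W\ge cD$ for small $r_0$.

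In $\Omega^b$ we use (27) with $L=1$. The sets $\Omega^\pm$ are uniformly Lipschitz, so Ladyzhenskaya's inequality gives
$$
\int_{\Omega^b}\zeta^2\le\int_{\Omega^b}(B+16\zeta^4)\le\int_{\Omega^b}B+Cr_0^2\varepsilon^2\big(\|\nabla\varphi\|_{\Omega^b}^2+\varepsilon^2\big).
$$
This is the second bound in (26). Inserting both estimates into (29), with $r_0$ and $\iota$ small, proves the first. ∎

### 4.4 The influence of the mesh on the interface

The next lemma shows that shifting the profile into the coarser part of the mesh has a definite cost.

**Lemma 9.** *For every $\varphi\in\mathcal K$, every shift $t$ and every $x\in\Gamma$,*
$$
D(x)\ge c\,|t(x)|\min\{t(x)^2,K^2\varepsilon\}. \tag{30}
$$

*Proof.* By symmetry we may assume $t=t(x)>0$. Consider the straight normal segment corresponding to $I=[y_*+t/2,\,y_*+t]$. On it, $\mathfrak h$ varies by at most a factor two and is at least $\min\{K\varepsilon^{3/2},\varepsilon t/2\}$. By (18) and a comparison of areas, the number $n$ of triangles that meet the segment satisfies
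$$
n\le C\max\{1,\ t/(K\sqrt\varepsilon)\}.
$$
Thus $I$ splits into at most $n$ intervals $I_j$ on which $\partial_y\varphi$ is constant. On $I$ we have $\theta_t''\le-\frac12$. Therefore
$$
\int_I|\partial_y\zeta|^2\ge\frac1{48}\sum_j|I_j|^3\ge\frac{|I|^3}{48n^2}.
$$
This is (30). ∎

**Lemma 10.** *There is $\varphi^0\in\mathcal K$ with $j_h(\varphi^0)\le j_*+C\varepsilon^{3/2}$.*

*Proof.* Let $I_h$ denote nodal interpolation. For a constant $t_0$ with $|t_0|\le C_1\sqrt\varepsilon$, put $\Theta=\theta(y-t_0)$ and $\varphi^0=I_h(\Theta+P)$. For $|y|\le4$,
$$
|\mathrm D^2\Theta|\le C\varepsilon^{-2}\exp\big(-c(|y|-y_*)_+/\sqrt\varepsilon\big).
$$
For $\pm y\ge2$, the function $\Theta\mp\varphi_*$ is exponentially small in $W^{1,\infty}$. Using only $h_T\le\varepsilon^{7/4}+\varepsilon(|y|-y_*)_+$ in the local interpolation estimates near $\Gamma$, we obtain
$$
\|\nabla(\Theta-I_h\Theta)\|^2\le C\varepsilon^{1/2},\qquad\|\Theta-I_h\Theta\|^2\le C\varepsilon^{7/2}.
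$$
Here $C$ depends on $C_1$ but not on $K$. Moreover $\|\nabla I_hP\|\le C\varepsilon^{3/2}$ and $\|P-I_hP\|_{L^\infty}\le\varepsilon^2$.

The integral $\int_\Omega\Theta$ equals $\beta|\Omega|$ for $t_0=0$, and its derivative in $t_0$ is at most $-c\varepsilon$. It differs from $\int_\Omega\varphi^0$ by at most $C\varepsilon^{3/2}+C(C_1)\varepsilon^{7/4}$, where the first constant is independent of $C_1$. For a large fixed $C_1$, the intermediate value theorem gives a $t_0$ for which $\varphi^0$ has the prescribed mass.

With the constant shift $t=t_0$, the bounds above give $\|\zeta\|^2\le C\varepsilon^{7/2}$. Since $B\le\sigma\zeta^2/2$, they also give $\mathcal D\le C\varepsilon^{3/2}$. Finally, $\varphi^0-\theta(y)\to0$ uniformly. So $\varphi^0\in\mathcal K$, and (25) proves the claim. ∎

*Proof of Theorem 5: existence and part 1.* Let $\varphi\in\mathcal K$ satisfy $j_h(\varphi)\le j_h(\varphi^0)$, and take $t=t_\varphi$. By (26) and Lemma 10,
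$$
\mathcal D\le C\varepsilon\|t\|_{L^1}+C\varepsilon^{3/2}.
$$
For $K\ge K_0$, estimate (30) gives
$$
\varepsilon|t|\le K_0\varepsilon^{3/2}+CK_0^{-2}D.
$$
Fixing $K_0$ large, we conclude that
$$
\mathcal D\le C\varepsilon^{3/2},\qquad\|t\|_{L^1(\Gamma)}\le C\varepsilon^{1/2}, \tag{31}
$$
with $C$ independent of $K\ge K_0$.

We claim that both inequalities in the definition of $\mathcal K$ are strict. For the second one, (26) gives $\|\zeta\|_{\Omega^b}\le C\varepsilon^{5/4}$.

For the first one, note that $n_\varphi\le C(|t|+\sqrt D)$. By (30), we therefore have $D\ge cK^2\varepsilon$ wherever $n_\varphi>r_0/2$. With (31) it follows that
$$
|\{n_\varphi>r_0/2\}|\le CK^{-2}\varepsilon^{1/2},\qquad\int_\Gamma|n_\varphi'|^2\le\varepsilon^{-2}\mathcal D\le C\varepsilon^{-1/2}.
$$
For small $\varepsilon$, the set $\{n_\varphi>r_0/2\}$ contains no whole component of $\Gamma$. The Cauchy–Schwarz inequality now gives
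$$
\max_\Gamma n_\varphi\le r_0/2+C/K.
$$
This is less than $r_0$ for large $K$.

Let $\varphi_h$ minimize $j_h$ over the compact set $\mathcal K$. By the claim, it is a local minimizer of (4). By (3) it satisfies (5), with $w_h$ the multiplier of the mass constraint. Part 1 holds for every element of $\mathcal K$. ∎

### 4.5 The size of the estimator

From now on $K$ is fixed and constants may depend on it. We take $\varphi=\varphi_h$ and $t=t_{\varphi_h}$, so that (31) holds.

*Proof of Theorem 5, part 2. Step 1: the jumps.* Choose $\chi\in C_c^\infty(-3,3)$ with $\chi=1$ on $[-2,2]$, and put
$$
Z=\varepsilon^{-1}\chi(y)\,\theta'(y-t(x))\,\nu(x).
$$
By (24) and (31), $\|t'\|_\Gamma^2\le C\varepsilon^{-1/2}$, so $Z\in H_0^1(\Omega)^2$. Estimate (31) also gives $\varepsilon\|\nabla\varphi_h-Z\|^2\le C\varepsilon^{3/2}$.

From the formulas for $\theta$ and $\mathfrak h$,
$$
|\nabla Z|\le C\big(\varepsilon^{-2}|\theta_t''|+\varepsilon^{-1}(1+|t'|)\big),\qquad\int_{-3}^3\mathfrak h^2|\theta_t''|^2\,\mathrm dy\le C\big(\varepsilon^{7/2}+\varepsilon^3|t|\big).
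$$
Hence $\varepsilon\|\mathfrak h\nabla Z\|^2\le C\varepsilon^{3/2}$. The field $Z$ has no jumps, so the scaled trace inequality yields
$$
\varepsilon\sum_Fh_F\|[\nabla\varphi_h]_F\|_F^2\le C\varepsilon\big(\|\nabla\varphi_h-Z\|^2+\|\mathfrak h\nabla Z\|^2\big)\le C\varepsilon^{3/2}.
$$

*Step 2: the nodal terms.* By Poincaré's inequality, the second term in (6) is at most $C\varepsilon^3\|\nabla R\|^2$. We have $\|\nabla\varphi_h\|^2\le C/\varepsilon$ and, by (20),
$$
|\nabla G|\le C\big(\varepsilon^{1/4}|\nabla\varphi_h|+\varepsilon^{1/2}|\nabla m_h|\big). \tag{32}
$$
So $\varphi_h$ and $G$ contribute $O(\varepsilon^2)$. For the remaining part $\lambda(\varphi_h)$ of $R$, it suffices to show
$$
\varepsilon\int_{\{|\varphi_h|>1\}}|\nabla\varphi_h|^2\le C\varepsilon^{3/2}. \tag{33}
$$

The bulk and the tangential derivative are covered by (31). For the normal derivative, fix $x$ and let $v=\varphi_h(x,\cdot)$. By (28),
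$$
\int_{-3}^3\tfrac12v'^2+\Psi(v)\le c_\sigma+CD+\varepsilon^2.
$$
Estimate (27) on $2\le|y|\le3$ shows that $\max v\ge1-4D$ and $\min v\le-1+4D$. The inequality $\frac12v'^2+\Psi(v)\ge\sqrt{2\Psi(v)}\,|v'|$, used as in [20], therefore gives
$$
\int_{\{|v|\le1\}}\tfrac12v'^2+\Psi(v)\ge\int_{-1}^1\sqrt{2\Psi}-CD=c_\sigma-(\sigma-1)^{-3/2}-CD.
$$
Subtracting, we find $\int_{\{|v|>1\}}v'^2\le C(D+\varepsilon^{3/2})$. Integration over $\Gamma$ proves (33). Hence $\eta\le C\varepsilon^{3/4}$.

*Step 3: assumption (A2).* Estimate (31) gives $\|\nabla\varphi_h\|_{L^1}\le C$. Then (32) and (20) give $\|\nabla G\|_{L^1}\le C$.

Let $v=(|\varphi_h|-2)_+$. Where $v>0$ we have $|\zeta|\ge\max\{v,\frac12\}$, so $\|v\|_{H^1}^2\le C\varepsilon^{1/2}$. Suppose that $\|\varphi_h\|_{L^\infty}\ge6$. Then $v\ge1$ on at least one sixteenth of some triangle, and so
$$
c\,\varepsilon^{7/2}\le\|v\|_{L^{16}}^{16}\le C\varepsilon^4.
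$$
This is impossible for small $\varepsilon$.

Finally, $|\lambda(\varphi_h)-\lambda(\varphi_h-\zeta)|^2\le2\sigma B$ and $|\lambda(\varphi_h-\zeta)|\le C$. Hence $\|\lambda(\varphi_h)\|\le C$. By (20), $\varepsilon|\alpha_\varepsilon'(\varphi_h)m_h|\le C\varepsilon^{1/4}$. Testing (5) with the constant function gives $\varepsilon|w_h|\le C$, and thus $\|G\|_{L^\infty}\le C$. ∎

### 4.6 The limit of the shape derivative

*Proof of Theorem 5, part 3.* For divergence free $V$, formula (8) reduces to
$$
\mathcal S_h(V)=-\gamma\varepsilon\int_\Omega\nabla\varphi_h\cdot\mathrm DV\nabla\varphi_h-\int_\Omega m_h\,V\cdot\nabla\big(\alpha_\varepsilon(\varphi_h)\big).
$$
Let $\theta_\infty(y)=\sin y$ for $|y|\le\pi/2$, continued by $\pm1$. By (31), $\varphi_h\to\theta_\infty$ in $L^2(\Gamma;H^1(-3,3))$. The tangential and bulk parts of $\varepsilon\|\nabla\varphi_h\|^2$ tend to zero. So the first term converges to
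$$
-\frac{\pi\gamma}2\int_\Gamma\nu\cdot\mathrm DV\nu=\frac{\pi\gamma}2\int_\Gamma\operatorname{div}_\Gamma V=\frac{\pi\gamma}2\int_\Gamma\kappa\,V\cdot\nu.
$$

We have $\varepsilon^{-1/2}\ell^2=\mu/a(-1)$. By (21), the part of the second term over $\Sigma$ converges to
$$
-\frac\mu{a(-1)}\int_\Gamma\mathfrak m\,V\cdot\nu\int_{-3}^3a'(\theta_\infty)\theta_\infty'\,\mathrm dy=\mu\int_\Gamma\mathfrak m\,V\cdot\nu.
$$

On $\Omega^\pm$ we subtract the constant $\alpha_\varepsilon(\pm1)$ and integrate by parts. By (20) and (21), this contribution is at most
$$
C\varepsilon^{-1/2}\|\varphi_h\mp1\|_{\Omega^\pm}\|\nabla m_h\|+C\int_\Gamma|\varphi_h(x,\pm3)\mp1|\le C\varepsilon^{1/4}+o(1)
$$
in absolute value. This completes the proof of Theorem 5. ∎

*Remark 2.* The effect does not come from the discretization of the flow. Lemma 7 also holds when state and adjoint are solved exactly, with $\tilde{\boldsymbol u}$ equal to the state in Step 3. The rest of the proof is unchanged.

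Section 4.4 also shows that a continuous mass preserving path which starts at $\varphi^0$, and along which $j_h$ does not increase, never leaves $\mathcal K$. In particular, the spatially discrete Cahn–Hilliard flow started at $\varphi^0$ stays within $L^1$ distance $C\varepsilon$ of the given shape for all times.

*Remark 3.* Sharpness is proved for $d=2$ only. We do not claim that the marking strategy of [13] produces the meshes $\mathcal T_\varepsilon$, or that the shapes computed there are affected. The example shows that a stopping test based on stationarity and the size of $\eta$ cannot certify an asymptotically critical shape with a tolerance that is merely $O(\varepsilon^{3/4})$.
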